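# Minimax Regret of Learning Threshold Policies in Restart POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Restart POMDP on a partially ordered Borel space when the kernel, the cost and the restart law are unknown, and costs are reported only at restarts. The optimal thresholds are monotone and less than $K$, and the restart cost is a fixed multiple of $K$. We determine the minimax regret over $T$ steps up to logarithmic factors. If all costs of a finished cycle are reported, it is $K\,W(T/K)$, where $W$ is an explicit *effective width* of the order under the restart law. If only the last cost is reported, it is $K\,W(T/K)+K^{1/3}T^{2/3}$. One polynomial-time learner attains these bounds on every ordered space. The lower bounds hold for every restart law on a finite ordered set or on $\mathbb R^d$, and for empirical approximations of any law on a general ordered space.

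## I. Introduction

In a Restart POMDP, a controller sees the state of a system just after resetting it and then has to decide how long to leave it running unobserved. Avrachenkov, Piunovskiy and Zhang [1] gave conditions, on general Borel spaces, under which the optimal waiting time is a bounded threshold that is monotone in the observed state. They suggested that this structure should help reinforcement learning. We determine how much it helps, and how the answer depends on the order.

Restarts divide time into cycles, so learning resembles a contextual bandit problem, with three complications. The contexts carry only a partial order, with no metric or smoothness. A cycle that is ended early says nothing about later costs. Finally, the best threshold at each state depends on the unknown optimal average cost, which couples all the states.

The first result (Theorem 1) is a learner whose regret is controlled by a single functional $W$ of the order and the restart law. The learner uses only order comparisons between observed states. The second result (Theorems 2 and 3) is a matching lower bound. For example, with $K$ fixed and logarithms omitted, the minimax regret is as follows.

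| Restart law | All costs reported | Last cost reported |
|---|---|---|
| any law on a totally ordered space | $T^{1/2}$ | $T^{2/3}$ |
| equal mass on $w\le T/K$ incomparable chains | $(wT)^{1/2}$ | $(wT)^{1/2}+T^{2/3}$ |
| bounded density on $[0,1]^d$, $d\ge2$ | $T^{1-1/d}$ | $T^{\max\{2/3,\,1-1/d\}}$ |

Thus a continuous state of dimension two, or three under the weaker feedback, is no harder to handle than a single restart state.

We turn to earlier work. Convergent learning of a threshold in a fully observed MDP is studied in [2]. Regret bounds for restart and replacement times that do not depend on an observed state are given in [3], [4]. The closest results with contexts, [5] and [6], use a total order, and we follow [6] in eliminating actions by confidence bounds. The exponent $1/d$ and the use of antichains for lower bounds appear in isotonic regression [7], and averaging over order intervals comes from [8], [9]. Our combinatorial lemmas build on Fox and Pham [10]. Lemma 3 iterates their count of three-element chains. Lemma 5 is a weighted relative of their Lemma 7, proved by the ball growing method of [11]. The parametrization by a trial average cost is Dinkelbach's [12], and the $T^{2/3}$ lower bound adapts the costly-observation argument of partial monitoring [13].

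## II. Restart POMDP with unknown dynamics

Let $\mathbf X$ be a Borel space with a partial order $\le$ whose graph is Borel. While the controller waits, the state moves unobserved according to a kernel $P$. A restart replaces the state by an independent, observed draw from a law $\nu$ carried by a Borel set $\mathbf Z\subseteq\mathbf X$. The initial state is also an observed draw from $\nu$. Each step in state $x$ costs $F(x)\in[0,1]$, and a restart costs an additional $\Delta>0$. This is the model of [1] with bounded, normalized costs. Let $g$ be its optimal long-run average cost.

**Assumption 1.** The function $F$ is measurable and nondecreasing, $P$ is stochastically monotone, and $PF\ge F$.

It follows that $f(x,k):=(P^kF)(x)$ is nondecreasing in both arguments.

**Assumption 2.** Some average optimal policy restarts at an elapsed time $k^\star(x)\in\{0,\dots,K-1\}$, where $x$ is the last observed state.

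By [1, Theorems 3 and 5], this follows, with an explicit $K$, from $PF\ge F$ and the geometric ergodicity and transient gain conditions of that paper. Since $K$ may be increased, we take
$$K\ge4,\qquad \theta:=\Delta/K\le\tfrac14,\qquad n:=T/K\ge2,$$
where $T$ is the horizon.

Nothing is observed between restarts, so a *learner* can be described as follows. In cycle $i$ it sees $x_i\sim\nu$ and chooses, possibly at random, a threshold $k_i\in\mathbb N_0\cup\{\infty\}$. The cycle visits states $X_{i,0}=x_i,\dots,X_{i,k_i}$, lasts $k_i+1$ steps, and costs
$$\Gamma_i=\Delta+\sum_{j=0}^{k_i}F(X_{i,j}).$$
When the cycle ends, the learner receives one of two reports:

- *terminal feedback:* only $O_i:=F(X_{i,k_i})$, as when a removed part is inspected;
- *full feedback:* all of $F(X_{i,0}),\dots,F(X_{i,k_i})$.

Both reports concern discarded states, so they are of no use to a controller who knows the model. The regret is
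$$\mathrm{Reg}_T:=\mathsf E[\text{cost of the first $T$ steps}]-Tg .$$
Let $R_T^{\rm full}(\nu)$ and $R_T^{\rm term}(\nu)$ be the infimum over learners of the worst regret over all models satisfying Assumptions 1 and 2 with the given $(\mathbf Z,\le,\nu)$, $K$ and $\Delta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Reduction to restart cycles

For a trial average cost $\lambda\in[0,1]$, put
$$\ell_\lambda(x,k):=\Delta+\sum_{j=0}^k\big(f(x,j)-\lambda\big).$$
On $\{0,\dots,K-1\}$ this is minimized by
$$k_\lambda(x):=\max\big(\{0\}\cup\{1\le k<K: f(x,k)<\lambda\}\big).$$
Define
$$r_\lambda(x,k):=\ell_\lambda(x,k)-\ell_\lambda(x,k_\lambda(x)),\qquad \phi(\lambda):=\int\ell_\lambda(x,k_\lambda(x))\,\nu(dx).$$
For a measurable $\kappa:\mathbf Z\to\{0,\dots,K-1\}$, write $r_\lambda(\kappa):=\int r_\lambda(x,\kappa(x))\,\nu(dx)$.

Assumption 2 and the renewal reward theorem give $\phi(g)=0$ and $g>0$. Also $g\le1$, because never restarting is allowed. Let $\xi_i:=\Gamma_i-g(k_i+1)$, and let $\mathcal F_i$ be generated by the first $i$ cycles. Since $\phi(g)=0$, bounded thresholds satisfy
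$$\mathsf E[\xi_i\mid\mathcal F_{i-1}]=\mathsf E[r_g(x_i,k_i)\mid\mathcal F_{i-1}].\tag{1}$$

**Lemma 1.** Let $\lambda\in[0,1]$ and $0\le k<K$.

(a) $0\le r_\lambda(x,k)\le K$ and $|r_\lambda(x,k)-r_g(x,k)|\le K|\lambda-g|$.

(b) If an integer interval $I$ contains $k$ and $k_\lambda(x)$, then $r_\lambda(x,k)\le|I|\,|f(x,k)-\lambda|$.

(c) $|\lambda+\phi(\lambda)/K-g|\le(1-\theta)|\lambda-g|$.

*Proof.* The number $r_\lambda(x,k)$ is a sum of $|k-k_\lambda(x)|$ terms $|f(x,j)-\lambda|$. By monotonicity in $j$, each is at most $|f(x,k)-\lambda|\le1$. This proves (b) and the first part of (a). The second part holds because $\ell_\lambda(x,k)-\ell_g(x,k)=(k+1)(g-\lambda)$ varies with $k$ by at most $K|\lambda-g|$.

The function $\phi$ is concave and $K$-Lipschitz, with $\phi(0)\ge\Delta$ and $\phi(g)=0$. Hence, for $\lambda\ne g$,
$$-K\le\frac{\phi(\lambda)}{\lambda-g}\le-\frac{\phi(0)}{g}\le-\Delta,$$
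which gives (c). ∎

## IV. Effective width of an ordered space

### A. Definition and examples

For a Borel set $S\subseteq\mathbf Z$, let $e(S):=(\nu\otimes\nu)\{(x,y)\in S^2:x\le y\}$. If $\nu(S)>0$, let $D(S):=e(S)/\nu(S)$.

**Definition 1.** The *effective width* at sample size $t\ge1$ is
$$W(t)=W_\nu(t):=\sup_{S:\ \nu(S)>0}\ \frac{t\,\nu(S)}{\sqrt{1+tD(S)}} .$$

Among $t$ draws from $\nu$, about $t\nu(S)$ fall in $S$, and about $tD(S)$ of those lie below a typical point of $S$. Reversing the order leaves $W$ unchanged. Directly from the definition,
$$\sqrt{t/2}\le W(t)\le t,\qquad W(t)/\sqrt t\ \text{ is nondecreasing},\qquad W(t)/t\ \text{ is nonincreasing}.\tag{2}$$

Two sets are *incomparable* if no point of one is equal or comparable to a point of the other. We write $[y,w]:=\{z:y\le z\le w\}$. A set is *convex* if it contains $[y,w]$ whenever it contains $y$ and $w$.

**Lemma 2.**

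(a) If $\nu$ gives mass $1/w$ to each of $w\le t$ pairwise incomparable chains, then $\sqrt{wt/2}\le W(t)\le\sqrt{2wt}$.

(b) Let $\nu$ have a density bounded by $b$ on $[0,1]^d$, $d\ge2$, with the coordinatewise order. Then $W(t)\asymp t^{1-1/d}$, with constants depending on $b$ and $d$.

(c) $W(t)=o(t)$ if and only if there is no $S$ with $\nu(S)>0$ and $e(S)=0$.

*Proof.* (a) By Cauchy–Schwarz, $e(S)\ge\nu(S)^2/(2w)$, which gives the upper bound. For the lower bound use $D(\mathbf Z)\le1/w$.

(b) Let $p=\nu(S)$. Divide the cube into $m^d$ equal cells, grouped into at most $dm^{d-1}$ diagonals in the direction $(1,\dots,1)$. Points in different cells of one diagonal are comparable, so
$$2e(S)\ge\frac{p^2}{dm^{d-1}}-\frac{bp}{m^d}.$$
Taking $m=\lceil2bd/p\rceil$ gives $D(S)\ge c_{b,d}\,p^d$. The ratio in Definition 1 is therefore at most $\min\{tp,\ C_{b,d}\sqrt t\,p^{1-d/2}\}=O(t^{1-1/d})$.

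Conversely, some slab $S$ on which the sum of the coordinates varies by at most $t^{-1/d}$ has mass at least $t^{-1/d}/(2d)$. It satisfies $D(S)\le b/t$, which gives the lower bound.

(c) Such a set gives $W(t)\ge t\nu(S)$. Conversely, if $W(t)\ne o(t)$, there are sets $S_j$ with $\inf_j\nu(S_j)>0$ and $e(S_j)\to0$. Along a subsequence, $1_{S_j}$ converges weakly in $L^2(\nu)$ to some nonzero $\chi\ge0$. Then $1_{S_j}\otimes1_{S_j}\to\chi\otimes\chi$ weakly, so $e(\{\chi>0\})=0$. ∎

### B. Covering by order intervals

The next two lemmas show that, outside a set whose mass is controlled by $W$, every point of a given set lies above a well-sampled interval with endpoints in that set.

**Lemma 3.** Let $t\ge2$ and $a\ge1/t$. Suppose that $\nu\{y\in S:\nu([y,w])\ge a\}<a$ for every $w\in S$. Then
$$\nu(S)\le12\,(\log_2t)\,W(t)\sqrt{a/t}.$$

*Proof.* We may assume $\nu(S)>0$. For a Borel set $Q\subseteq S$, put
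$$d^-(z):=\nu\{y\in Q:y\le z\},\qquad d^+(z):=\nu\{w\in Q:z\le w\}.$$
Then $\int_Qd^-d^+\,d\nu$ is the measure of the triples $y\le z\le w$ in $Q$. The triples with $\nu([y,w])<a$ have measure at most $a\,e(Q)$, by integrating over $z$ first. The others have measure at most $a\,e(Q)$, by integrating over $y$ first.

Split $Q$ into $Q^-:=\{d^-\le d^+\}$ and $Q^+:=Q\setminus Q^-$. Then
$$e(Q^-)+e(Q^+)\le\int_Q\min\{d^-,d^+\}\,d\nu\le\sqrt{2a\,\nu(Q)\,e(Q)}.$$
Starting from $S$, split every part $j$ times in this way, and let $u_j:=\sum_Qe(Q)/(2a\nu(S))$, summed over the $2^j$ parts. We have $u_0\le t$, and Cauchy–Schwarz gives $u_{j+1}\le\sqrt{u_j}$.

Choose $j$ with $\log_2t\le2^j<2\log_2t$, so that $u_j\le2$. The parts with $D(Q)\le8a$ then carry at least half the mass of $S$. By Definition 1, each of them has mass at most $W(t)\sqrt{1+8ta}/t\le3W(t)\sqrt{a/t}$. Summing over these parts proves the claim. ∎

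**Lemma 4.** Let $x_1,\dots,x_t$ be independent with law $\nu$, where $t\ge3$. Let $s\ge1$ and let $U$ be Borel. Call $x\in U$ *covered* if there are $x_i,x_j\in U$ such that $x_j\le x$ and $\#\{u\le t:x_u\in[x_i,x_j]\}>s$. Then
$$\mathsf E\,\nu\{x\in U:\ x\text{ is not covered}\}\le C(\log t)\sqrt s\;W(t)/t+3e^{-s/4}.$$

*Proof.* Put $a:=10s/t$ and
$$S_1:=\big\{w\in U:\nu\{y\in U:\nu([y,w])\ge a\}<a\big\},$$
$$S_2:=\big\{x\in U\setminus S_1:\nu\{w\in U\setminus S_1:w\le x\}<a\big\}.$$
Lemma 3 applies to $S_1$. Since $e(S_2)\le a\nu(S_2)$, Definition 1 gives $\nu(S_2)\le W(t)\sqrt{1+ta}/t$. These two sets account for the first term.

Fix $x\in U\setminus(S_1\cup S_2)$, and take three disjoint groups of $\lfloor t/3\rfloor\ge2s/a$ sample points. Except with probability $e^{-2s}$, the first group contains some $w\in U\setminus S_1$ with $w\le x$. Given $w$, except with probability $e^{-2s}$, the second contains some $y\in U$ with $\nu([y,w])\ge a$. Given both, Chernoff's bound shows that the third has more than $s$ points in $[y,w]$, except with probability $e^{-s/4}$. ∎

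### C. Incomparable blocks

For the lower bound, we show that a large effective width yields many heavy sets on which a monotone function can be varied independently.

**Definition 2.** Let $M=M_\nu(n)$ be the least size of a finite ordered set $\mathbf Y$ that admits a nondecreasing Borel map $q:\mathbf Z\to\mathbf Y$ with
$$(\nu\otimes\nu)\{(x,x'):q(x)\le q(x'),\ x\not\le x'\}\le n^{-2}.$$
If there is no such set, $M:=\infty$.

For finite $\mathbf Z$ we have $M\le|\mathbf Z|$. For **any** law on $\mathbb R^d$ with the coordinatewise order,
$$\log M\le Cd\log(dn).\tag{3}$$
Indeed, let $m=\lceil dn^2\rceil$, and cut each axis at its marginal quantiles into at most $2m+1$ intervals, each being a single point or having mass at most $1/m$. Let $q$ record the cells. An exceptional pair has some coordinate in a common interval of the second kind, which has probability at most $d/m$.

Let $\psi(u):=u/\sqrt{1+u}$, an increasing function of $u\ge0$.

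**Lemma 5.** Let $M<\infty$, with $\mathbf Y$ and $q$ as in Definition 2. There are pairwise incomparable convex sets $Y_i\subseteq\mathbf Y$ whose preimages $B_i:=q^{-1}(Y_i)$ satisfy
$$\sum_i\psi\big(n\nu(B_i)\big)\ge\frac{c\,W(n)}{\log^2(2M)}.$$

*Proof.* Choose $S$ attaining at least half the supremum in $W(n)$, and let $p:=\nu(S)$. By (2), $np\ge1/3$. Give $y\in\mathbf Y$ the mass $\mu(y):=\nu(S\cap q^{-1}(y))$. Then
$$D':=\frac1p\sum_{y\le y'}\mu(y)\mu(y')\le D(S)+\frac3n .$$
Discard the points with $\mu\{y':y'\ge y\}>4D'$ and those with $\mu(y)<p/(4M)$. The remaining set $Y'$ has mass at least $p/2$.

For $y\in Y'$, let $a(y):=\mu\{z\in Y':z\le y\}\in[p/(4M),p]$. Put $\rho:=\lceil\log_2(4M)\rceil$ and $\eta:=1/(2\rho)$. At most $1+\rho/\eta\le3\rho^2$ intervals of the form $[b,(1+\eta)b)$ cover the range of $a$. Hence, for one of them, the set $Y'':=\{y\in Y':b\le a(y)<(1+\eta)b\}$ has mass at least $p/(6\rho^2)$.

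Join comparable points of $Y''$ by edges. Pick a vertex $y_0$, and take the smallest graph ball around it whose mass at most doubles when the radius increases by one. Its radius is at most $\rho$, because $\mu(y_0)\ge p/(4M)$. Keep this ball, delete it and its neighbours from the graph, and repeat. The kept balls are pairwise incomparable and have total mass at least $p/(12\rho^2)$.

We claim that each kept ball $\beta$ has mass at most $8D'$. For adjacent vertices, the sets of points of $Y'$ below them are nested, and differ in mass by at most $\eta b$. Every $y\in\beta$ is within $\rho$ edges of the centre $y_0$, so
$$\mu\{z\in Y':z\le y_0,\ z\le y\}\ge a(y_0)-\rho\eta b\ge a(y_0)/2.$$
Multiplying by $\mu(y)$ and summing over $y\in\beta$ gives
$$\tfrac12a(y_0)\mu(\beta)\le\sum_{z\in Y',\,z\le y_0}\mu(z)\,\mu\{y:y\ge z\}\le4D'a(y_0),$$
which proves the claim. Consequently,
$$\sum_\beta\psi(n\mu(\beta))\ge\frac{np}{12\rho^2\sqrt{1+8nD'}}\ge\frac{W(n)}{120\rho^2}.$$
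Finally, replace each ball by the union of the intervals with both endpoints in it. These sets are convex and still pairwise incomparable, and the $\nu$-mass of each preimage is at least the $\mu$-mass of the ball. ∎

## V. Upper bound on the regret

### A. Testing one threshold

Fix $\lambda\in[0,1]$, a threshold $k$, a convex Borel set $A\subseteq\mathbf Z$ and a number $m$ of cycles. Put
$$h:=f(\cdot,k)-\lambda,\qquad L:=4\ln(2Km).$$
The following *test* looks for the sign of $h$ on $A$. It maintains an upper set $H_t^+$ and a lower set $H_t^-$, both initially empty, and the undecided set $V_t:=A\setminus(H_t^+\cup H_t^-)$.

Cycle $t$ is a *query* if $x_t\in V_{t-1}$, and it then uses threshold $k$. After cycle $t$, consider each pair $i,j\le t$. Let $N$ be the number of queries $u\le t$ with $x_u\in[x_i,x_j]$, and let $\Sigma$ be the sum of $O_u-\lambda$ over these queries.

- If $\Sigma>\sqrt{NL}$, add $\{x:x\ge x_j\}$ to $H^+$.
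- If $\Sigma<-\sqrt{NL}$, add $\{x:x\le x_i\}$ to $H^-$.

Let $G_t$ be the event that every sum examined up to cycle $t$ is within $\sqrt{NL}$ of the corresponding sum of the $h(x_u)$.

**Lemma 6.** We have $\mathsf P(G_m^c)\le1/(Km)$. On $G_t$, $h>0$ on $H_t^+$ and $h<0$ on $H_t^-$. Moreover, for $1\le t\le m$,
$$\mathsf E\Big[1_{G_t}\int_{V_t}|h|\,d\nu\Big]\le CL^{5/2}\,W(t)/t .$$

*Proof.* Condition on $x_1,\dots,x_m$. Whether a cycle is a query is then determined by earlier reports. At a query, $O_u\in[0,1]$ has conditional mean $f(x_u,k)$. Apply the Azuma–Hoeffding inequality to the first $N$ queries in $[x_i,x_j]$, and take a union bound over $(i,j,N)$. This gives $\mathsf P(G_m^c)\le2m^3e^{-2L}\le1/(Km)$.

On $G_t$, the inequality $\Sigma>\sqrt{NL}$ forces $h>0$ somewhere in $[x_i,x_j]$, and hence at every $x\ge x_j$. The claim for $H^-_t$ is symmetric.

The last bound follows from (2) if $t\le2$, so let $t\ge3$. For $\delta\in(0,1]$, consider Lemma 4 with the convex set $U:=A\cap\{h\ge\delta\}$ and $s:=4L/\delta^2$. We claim that on $G_t$ no covered point is undecided.

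Suppose that $x\in V_t$ is covered by $[x_i,x_j]\subseteq U$. This interval misses $H_t^+$, since otherwise $x\in H_t^+$. It misses $H_t^-$, since $h>0$ on it. So every sample point in it was a query, and $N>4L/\delta^2$. Then $\Sigma\ge N\delta-\sqrt{NL}>\sqrt{NL}$, which puts $x$ in $H_t^+$, a contradiction.

The same argument for the reversed order handles $\{h\le-\delta\}$. Since $e^{-s/4}\le e^{-L}\le1/t$, Lemma 4 yields
$$\mathsf E\big[1_{G_t}\,\nu(V_t\cap\{|h|\ge\delta\})\big]\le CL^{3/2}\,\frac{W(t)}{t\delta}.$$
Integrate over $\delta\in[t^{-1/2},1]$. The values $\delta<t^{-1/2}$ contribute at most $t^{-1/2}\le\sqrt2\,W(t)/t$. ∎

### B. Searching over thresholds

Form a binary tree of integer intervals with root $\{0,\dots,K-1\}$. A node $I$ with $|I|\ge2$ has pivot $k_I:=\lceil(\min I+\max I)/2\rceil$, left child $\{k\in I:k<k_I\}$ and right child $\{k\in I:k\ge k_I\}$.

The procedure $\mathrm{Search}(\lambda,\kappa,m)$ takes a default threshold function $\kappa$ and returns a new one, $\kappa'$. It assigns a set $A_I$ to each node, starting with $\mathbf Z$ at the root. It runs $\lceil\log_2K\rceil\le L$ stages of $m$ cycles, one for each depth.

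During a stage, each node $I$ of that depth with $|I|\ge2$ runs the test for $k_I$ on $A_I$. These sets are disjoint, so the tests can run simultaneously. A cycle that is not a query uses the threshold $\kappa(x_t)$. At the end of the stage:

- the left child receives $A_I\cap H_m^+$;
- the right child receives $(A_I\cap H_m^-)\setminus H_m^+$;
- on the undecided set $V_m$, we put $\kappa':=k_I$.

At a leaf $I=\{k\}$, we put $\kappa':=k$ on $A_I$. Every $A_I$ is an intersection of upper and lower sets, and is therefore convex.

**Lemma 7.** The procedure satisfies
$$\mathsf E\,r_\lambda(\kappa')\le CKL^{7/2}\,\frac{W(m)}m,\qquad \mathsf E\sum_{\text{queries }t}r_\lambda(x_t,k_t)\le CKL^{7/2}\,W(m).$$

*Proof.* Apply Lemma 6 to each test, conditionally on the earlier stages. There are fewer than $K$ tests, so all their events $G_m$ hold except with probability $1/m$. The exceptional event contributes at most $K/m$ and $KL$ to the two expectations.

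Otherwise every decided sign is correct, and induction on the depth gives $k_\lambda(x)\in I$ for all $x\in A_I$. By Lemma 1(b), $r_\lambda(x,k_I)\le|I|\,|h(x)|$ on $A_I$. By Lemma 6, node $I$ contributes at most $C|I|L^{5/2}W(m)/m$ to the first expectation. Since $x_t$ is independent of $(G_{t-1},V_{t-1})$, its contribution to the second is at most
$$|I|\Big(1+CL^{5/2}\sum_{t=1}^{m-1}\frac{W(t)}t\Big)\le C|I|L^{5/2}W(m),$$
where we used $W(t)\le W(m)\sqrt{t/m}$. Leaves contribute nothing. The lengths $|I|$ at each depth sum to at most $K$, and there are at most $L$ stages. ∎

### C. Learning the average cost

The learner starts with $\lambda_0=0$ and $\kappa_0\equiv0$. Epoch $j=0,1,\dots$ uses $m_j:=\lceil(1+\theta)^j\rceil$ and has three steps.

1. Compute $\kappa_{j+1}:=\mathrm{Search}(\lambda_j,\kappa_j,m_j)$.
2. Under full feedback, run $m_j$ cycles with $\kappa_{j+1}$, and let $\hat\phi_j$ be the average of $\Gamma_i-\lambda_j(k_i+1)$. Under terminal feedback, run $\lceil m_j^{2/3}\rceil$ cycles with independent thresholds uniform on $\{0,\dots,K-1\}$, and let $\hat\phi_j$ be the average of $\Delta+K(O_i-\lambda_j)1\{k_i\le\kappa_{j+1}(x_i)\}$.
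3. Let $\lambda_{j+1}$ be the projection of $\lambda_j+\hat\phi_j/K$ onto $[0,1]$.

After $n_1:=\lceil2T/\Delta\rceil$ cycles in total, the learner stops restarting. It needs only $T$, $K$, $\Delta$ and order comparisons between observed states. Its running time is polynomial in $T$.

**Theorem 1.** Under Assumptions 1 and 2, on every ordered Borel space and for every $\nu$, this learner satisfies
$$\mathrm{Reg}_T\le C\,\theta^{-3}\log^5(T/\theta)\cdot\begin{cases}K\,W(n)&\text{under full feedback},\\ K\big(W(n)+n^{2/3}\big)&\text{under terminal feedback}.\end{cases}$$

*Proof.* Let $\varepsilon(t):=W(t)/t$ under full feedback, and $\varepsilon(t):=W(t)/t+t^{-1/3}$ under terminal feedback. By (2), $\varepsilon(t)$ is nonincreasing and $\sqrt t\,\varepsilon(t)$ is nondecreasing. Put $u_j:=(1+\theta)^j$ and $\varepsilon_j:=\varepsilon(u_j)$, so that $\varepsilon_j\le\sqrt{1+\theta}\,\varepsilon_{j+1}$.

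For the analysis, let every epoch that begins within the first $n_1$ cycles run to completion, regardless of the horizon. These epochs have $m_j\le2n_1$. Let $L\le C\log(T/\theta)$ be the largest confidence parameter they use.

*Error in the average cost.* Given the history up to the end of step 1, $\hat\phi_j$ has mean $\phi(\lambda_j)+r_{\lambda_j}(\kappa_{j+1})$ and standard deviation at most $2K\varepsilon_j$. Lemmas 1(c) and 7 give
$$\mathsf E|\lambda_{j+1}-g|\le(1-\theta)\,\mathsf E|\lambda_j-g|+CL^{7/2}\varepsilon_j .$$
Since $(1-\theta)\sqrt{1+\theta}\le1-\theta/2$ and $\varepsilon_0\ge1/2$, induction proves the first of the bounds
$$\mathsf E|\lambda_j-g|\le C\theta^{-1}L^{7/2}\varepsilon_j,\qquad \mathsf E\,r_g(\kappa_j)\le C\theta^{-1}KL^{7/2}\varepsilon_j .\tag{4}$$
The second follows from the first and Lemmas 1(a) and 7.

*Loss over cycles.* We bound the expected sum of $r_g(x_i,k_i)$ over epoch $j$.

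- By Lemmas 1(a) and 7, the queries contribute at most $CKL^{7/2}m_j\varepsilon_j+Lm_jK\,\mathsf E|\lambda_j-g|$.
- The default cycles contribute at most $Lm_j\,\mathsf E\,r_g(\kappa_j)$.
- Step 2 contributes at most $m_j\,\mathsf E\,r_g(\kappa_{j+1})$ under full feedback, and $2Km_j^{2/3}$ under terminal feedback.

By (4), the total is at most $C\theta^{-1}KL^{9/2}u_j\varepsilon_j$. The numbers $u_j\varepsilon_j$ grow by a factor of at least $\sqrt{1+\theta}$ per epoch, and $n\le n_1\le3n/\theta$. Therefore
$$\mathcal R:=\mathsf E\sum_{i\le n_1}r_g(x_i,k_i)\le C\theta^{-2}KL^{9/2}\,n_1\varepsilon(n_1)\le C\theta^{-3}KL^{9/2}\,n\varepsilon(n).\tag{5}$$

*From cycles to time.* Let $\mathcal E$ be the event that the $n_1$ cycles take fewer than $T$ steps. On $\mathcal E$, we have $\sum_{i\le n_1}\xi_i\ge n_1\Delta-T\ge T$. By (1), this sum is a nonnegative variable of mean $\mathcal R$ plus a martingale of variance at most $4K^2n_1$. Hence
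$$T\,\mathsf P(\mathcal E)\le\mathcal R+2K\sqrt{n_1}.$$
Let $N\le n_1$ be the number of these cycles that begin within the first $T$ steps. It is a stopping time, and the first $N$ cycles last at most $T+K$ steps. The cost of the first $T$ steps is at most $\sum_{i\le N}\Gamma_i+T1_{\mathcal E}$. Using (1) again,
$$\mathrm{Reg}_T\le\mathsf E\sum_{i\le N}\xi_i+K+T\,\mathsf P(\mathcal E)\le2\mathcal R+2K\sqrt{n_1}+K .$$
The theorem follows from (2) and (5). ∎

**Remark 1.** The bound is polynomial in $1/\theta$, so $K$ need not be known. For a fixed model, one may use a value of order $(1+\Delta)\log T$. This is valid for all large $T$ and costs only further logarithmic factors.

## VI. Lower bound on the regret

### A. A family of failure models

Let $f:\mathbf Z\times\mathbb N_0\to[0,1]$ be Borel and nondecreasing in both arguments, with
$$f(\cdot,0)=0,\qquad f(\cdot,K-1)\le\tfrac12,\qquad f(\cdot,k)=1\ \text{ for }k\ge K.\tag{6}$$
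Adjoin to $\mathbf Z$ a chain $w_{K-1}<\dots<w_0$ that is incomparable with $\mathbf Z$, and let $F:=1_{\{w_0\}}$. From $x\in\mathbf Z$, move to $w_{k-1}$ with probability $f(x,k)-f(x,k-1)$, for $1\le k\le K$. From $w_j$, move to $w_{j-1}$, with $w_0$ absorbing.

Then $P^kF=f(\cdot,k)$ on $\mathbf Z$, and Assumption 1 holds. All reports from a cycle are determined by its threshold and its *failure time*, the time at which $w_0$ would be reached. The ergodicity and transient gain conditions of [1] also hold, because $P^KF\equiv1$ and $\sum_{k<K}(1-\nu P^kF)\ge K/2>\Delta$.

**Lemma 8.** Suppose that (6) holds and $\phi(g)=0$ for some $g\in(0,\frac12]$. Then $g$ is the optimal average cost and Assumption 2 holds. Moreover, every learner induces a rule for playing $n_0:=\lfloor n/2\rfloor$ cycles, with the same feedback and not depending on $f$, such that
$$\mathrm{Reg}_T\ge\frac13\,\mathsf E\sum_{i\le n_0}r_g(x_i,k_i)-K .$$

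*Proof.* By (6), $r_g(x,k)\ge\frac12(k+1-K)_+$ for all $k\in\mathbb N_0$. Force a restart at the last step, at a cost of at most $\Delta\le K$. The horizon then consists of exactly $N$ cycles, where $N\le T$ is a stopping time. By (1), the expected cost of the original learner is at least
$$Tg+\mathsf E\sum_{i\le N}r_g(x_i,k_i)-K.$$
This applies to every policy and every $T$, and the threshold function $k_g$ has average cost $g$. The first assertion follows.

If $N<n_0$, then $\sum_{i\le N}r_g(x_i,k_i)\ge(T-NK)/2\ge T/4$. In that case, append cycles with threshold $0$ until there are $n_0$. They add at most $n_0K\le T/2$, so the sum at most triples. ∎

### B. Minimax results

**Theorem 2.** For every $(\mathbf Z,\le,\nu)$,
$$R_T^{\rm full}(\nu)\ge\frac{c\,\theta K\,W(n)}{\log^2(2M)}-K,\qquad R_T^{\rm term}(\nu)\ge\max\big\{R_T^{\rm full}(\nu),\ c\,\theta Kn^{2/3}-K\big\}.$$

*Proof.* Put $J:=\lfloor K/4\rfloor\ge K/7$ and $\bar k:=K-1-J/2$. In all the models below, $f(x,k)<g$ for $k<K-J$, and $f(x,k)$ has a constant value $p(x)$ for $K-J\le k<K$. The best threshold is thus $K-J-1$ if $p(x)>g$, and $K-1$ if $p(x)<g$. Call $k$ *wrong* if $k\ge\bar k$ in the first case, or $k<\bar k$ in the second. A wrong threshold satisfies
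$$r_g(x,k)\ge\tfrac12J\,|p(x)-g|.\tag{7}$$

*Full feedback.* If $M=\infty$, the bound is $-K$ and follows from Lemma 8, so let $M<\infty$. Take $Y_i$ and $B_i$ from Lemma 5, and put
$$\delta_i:=\frac{\theta}{4\sqrt{1+n\nu(B_i)}}.$$
For signs $\sigma=(\sigma_i)$, define a function on $\mathbf Y$ as follows. It equals $\sigma_i\delta_i$ on $Y_i$. It equals $\theta/4$ at points outside the $Y_i$ that lie above a point of some $Y_i$. It equals $-\theta/4$ elsewhere. This function is nondecreasing, because the $Y_i$ are convex and pairwise incomparable. Let $h_\sigma$ be its composition with $q$.

Put
$$g_\sigma:=\frac{\Delta+J\int\min\{h_\sigma,0\}\,d\nu}{K-J}\in\Big[\frac{11\theta}{12},\frac{4\theta}3\Big],\qquad p_\sigma:=g_\sigma+h_\sigma\in\Big[\frac{2\theta}3,\frac12\Big].$$
Let $f_\sigma(x,k)$ be $0$ for $k<K-J$, be $p_\sigma(x)$ for $K-J\le k<K$, and be $1$ afterwards. Then (6) holds and $\phi(g_\sigma)=0$, so Lemma 8 applies.

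Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Then $|g_\sigma-g_{\sigma'}|\le\delta_i\nu(B_i)/3$, and hence
$$\int(p_\sigma-p_{\sigma'})^2\,d\nu\le6\,\delta_i^2\,\nu(B_i).$$
The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. The initial states and failure times of all $n_0$ cycles therefore have divergence at most $18n\delta_i^2\nu(B_i)/\theta<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Consequently, in any cycle and given that it starts at $x\in B_i$, the probabilities of a wrong threshold under $\sigma$ and $\sigma'$ sum to at least $1/2$. By (7), the average over $\sigma$ of $\mathsf E\sum_{t\le n_0}r_g(x_t,k_t)$ is at least
$$\frac{n_0J}{8}\sum_i\delta_i\nu(B_i)\ge c\,\theta K\sum_i\psi(n\nu(B_i)).$$
Lemmas 5 and 8 give the first inequality.

*Terminal feedback.* Clearly $R_T^{\rm term}\ge R_T^{\rm full}$. Put $\epsilon:=\theta n^{-1/3}/8$ and
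$$p:=\frac{\Delta+J\theta/4+(K-2J-1)\theta/2}{K-J}\in\Big[\theta,\frac{11\theta}6\Big].$$
Consider two functions that do not depend on $x$:
$$f_\pm(k):=\begin{cases}0&k=0,\\ \theta/4\pm\epsilon&1\le k\le J,\\ \theta/2&J<k<K-J,\\ p&K-J\le k<K,\\ 1&k\ge K.\end{cases}$$
Both satisfy (6). Direct substitution shows that the roots of $\phi$ are
$$g_+=p+\frac{\epsilon J}K,\qquad g_-=p-\frac{\epsilon J}{K-J}.$$
They lie in $(\theta/2,1/2]$, on opposite sides of $p$ and at distance at least $\epsilon/7$ from it.

The terminal report has the same law in both models unless $1\le k_i\le J$. Let $N_*$ count the cycles of this kind among the first $n_0$. Under $f_+$, each has $r_g\ge(K-2J-1)\theta/2\ge J\theta/2$. If $\mathsf E_+N_*\ge n^{2/3}$, Lemma 8 gives the claim.

Otherwise, by the chain rule, the divergence between the two laws of the history is at most $(64\epsilon^2/\theta)\,\mathsf E_+N_*\le1/4$. In each cycle, the two probabilities of a wrong threshold then sum to at least $1/2$. By (7), in one of the models,
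$$\mathsf E\sum_{i\le n_0}r_g(x_i,k_i)\ge\frac{n_0J\epsilon}{56}\ge c\,\theta Kn^{2/3},$$
and Lemma 8 completes the proof. ∎

Theorems 1 and 2, together with (3), give the following characterization. With Lemma 2, it yields the table in the Introduction.

**Corollary 1.** Let $\nu$ be any law on a finite ordered set, or on $\mathbb R^d$ with the coordinatewise order, and fix $\theta$. For large $T/K$,
$$R_T^{\rm full}(\nu)\asymp K\,W_\nu(T/K),\qquad R_T^{\rm term}(\nu)\asymp K\,W_\nu(T/K)+K^{1/3}T^{2/3},$$
up to factors polynomial in $\log T$ and in $\log|\mathbf Z|$ or $d$, respectively.

**Remark 2.** When the learner knows $\nu$, Theorem 2 needs some regularity of the order. On the circle with Lebesgue measure, let $x\le y$ if $y=x+j\alpha$ for some $j\in\mathbb N_0$, where $\alpha$ is irrational. Then $W(n)=n$. However, every bounded nondecreasing Borel function is almost everywhere constant by ergodicity, so the observed state can be ignored.

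This exception disappears when $\nu$ is replaced by a law that samples cannot distinguish from it.

**Theorem 3.** Let $(\mathbf Z,\le,\nu)$ be arbitrary. Let $\hat\nu$ be the empirical law of $N=T^3$ independent draws from $\nu$, with its support as the restart space. With probability at least $1/2$,
$$R_T^{\rm full}(\hat\nu)\ge\frac{c\,\theta K\,W_\nu(n)}{\log^2T}-K .$$
The law of $T$ draws from $\hat\nu$, averaged over $\hat\nu$, is within $1/T$ of $\nu^{\otimes T}$ in total variation.

*Proof.* Choose $S$ attaining at least half the supremum in $W_\nu(n)$, and put $p:=\nu(S)\ge1/(3n)$. Hats denote quantities computed under $\hat\nu$. Chebyshev's inequality gives $\mathsf P(\hat\nu(S)<p/2)\le4/(Np)\le1/4$. Since $\mathsf E\,\hat e(S)\le e(S)+p/N$, Markov's inequality gives $\hat e(S)\le4(e(S)+p/N)$ with probability at least $3/4$.

Thus, with probability at least $1/2$, both $\hat\nu(S)\ge p/2$ and $1+n\hat D(S)\le9(1+nD(S))$ hold. Then $W_{\hat\nu}(n)\ge W_\nu(n)/12$, and Theorem 2 applies with $M\le N$.

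Finally, $T$ draws from $\hat\nu$ use distinct sample indices except with probability at most $T^2/N=1/T$. Given that they do, they are independent with law $\nu$. ∎
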